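# Which radial kernels give minimax optimal support vector classifiers?

Claude

*Autonomous unpublished manuscript*

**Abstract**

A radial function that is a kernel in every dimension is a mixture of Gaussian kernels. We determine for which of these kernels the hinge loss support vector machine attains the minimax classification rate under margin-noise and Tsybakov noise conditions, in all dimensions and for all exponents, when the width and the regularization parameter are chosen in advance of the data. For a nonconstant kernel this happens if and only if the tail of the mixing measure is not doubling or the kernel decays faster than every power. The rate is then attained up to a constant. Otherwise a power of the sample size is lost along a subsequence, once the dimension and the exponents are large enough. For the excess hinge risk, the first condition alone is necessary and sufficient. In particular, the exponential kernel and Student's kernel are both optimal for classification, but their average is not.

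## 1 Introduction

Consider distributions on the unit ball of $\mathbb R^d$ with margin-noise exponent $\beta$ and Tsybakov noise exponent $q$. Work beginning with Steinwart and Scovel [17] shows that support vector machines (SVMs) with Gaussian kernels learn them at nearly the rate

$$\psi_n:=n^{-1/\left(1+\frac1{q+1}+\frac d\beta\right)}. \tag{1}$$

The bound in [16, Ch. 8] loses an arbitrarily small power of $n$, and that of Hamm and Steinwart [10] loses a power of $\log n$. No method can improve on (1), see Proposition 2.1. Faster rates are available under further assumptions [4, 5, 7].

Scovel, Hush, Steinwart and Theiler [15] began to extend this theory to the other radial kernels used in practice. By Schoenberg's theorem [14], these have the form

$$k(x,x')=\kappa(\|x-x'\|),\qquad \kappa(r)=\int_{[0,\infty)}e^{-t^2r^2}\,d\mu(t), \tag{2}$$

for a finite Borel measure $\mu$. They proved that the approximation error function of such a mixture is at most the average of those of its components, and applied this to the exponential kernel and Student's kernel. Their results leave open which radial kernels learn as fast as the Gaussian ones.

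We answer this question. A radial kernel attains (1) for all $d,\beta,q$ exactly when it has one of two properties. The first is that the tail of $\mu$ is not doubling. It holds for every nonconstant, infinitely differentiable kernel, such as Student's. The second is rapid decay of $\kappa$, which holds for the exponential kernel. A mixture of a kernel of each type can have neither property. So the convexity found in [15] for the approximation error does not extend to learning rates.

The main work lies in the lower bound. We place noisy data on two nearby sheets, with the wrong labels on only one of them. With a rough kernel, the dual weight of a correctly labeled point hardly depends on its sheet. The weights therefore form a dipole layer. Its field reverses the decision at a point that has been observed polynomially often, always with the correct label.

Long and Servedio [12] showed that label noise can defeat convex losses when the model is linear. In our example the hypothesis space is universal, and the failure comes from the finite sample. We also use one-point perturbations, as in stability analysis [6], and bound Gram matrices from below through their Gaussian components, as in [13]. The upper bounds use offset symmetrization [11] and the covering argument of Devroye and Krzyżak [8].

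Let us now fix notation and state the main theorem. Throughout, $k$ is a nonconstant kernel of the form (2), normalized by $\kappa(0)=1$ unless we say otherwise. Its *tail* is $L(t):=\mu([t,\infty))$, $t>0$. The tail is *doubling* if $L(2t)\ge cL(t)$ for some $c>0$ and all $t>0$. Equivalently, there are $c>0$ and $\xi\ge1$ such that

$$L(Rt)\ge cR^{-\xi}L(t),\qquad t>0,\ R\ge1. \tag{3}$$

We say that $\kappa$ *decays rapidly* if $\kappa(r)=O(r^{-b})$ as $r\to\infty$ for every $b>0$.

Let $X$ be the closed unit ball of $\mathbb R^d$ and $P$ a distribution on $X\times\{-1,1\}$. For a version $\eta$ of $P(y=1|x)$, put $m:=|2\eta-1|$ and $f^*:=\operatorname{sign}(2\eta-1)$, where $\operatorname{sign}0:=1$. If $x$ lies in one of the sets $\{\eta>1/2\}$ and $\{\eta<1/2\}$, let $\Delta(x)$ be its distance to the other one. Otherwise put $\Delta(x):=0$.

Fix $c_0\ge4$. For $\beta\in(0,\infty)$ and $q\in[0,\infty]$, the class $\mathcal P=\mathcal P(d,\beta,q)$ consists of all $P$ such that, for some version $\eta$,

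$$\int_{\Delta<t}m\,dP_X\le(c_0t)^\beta,\qquad P_X(m<t)\le(c_0t)^q,\qquad t>0. \tag{4}$$

For $q=\infty$ the second condition means $m\ge1/c_0$ almost surely, and $1/(q+1):=0$.

Given $\sigma,\lambda>0$, let $H$ be the reproducing kernel Hilbert space (RKHS) of $\kappa(\sigma\|x-x'\|)$. For a sample $D\sim P^n$, the SVM solution $f_D$ minimizes

$$\lambda\|f\|^2+\frac1n\sum_{i=1}^n(1-y_if(x_i))_+$$

over $H$. Write $\widehat f$ for $f$ clipped to $[-1,1]$. The worst-case expected excess classification and hinge risks are

$$E_n(\sigma,\lambda):=\sup_{P\in\mathcal P}\mathbb E\int_{\operatorname{sign}f_D\ne f^*}m\,dP_X,\qquad 
E_n^{\rm hinge}(\sigma,\lambda):=\sup_{P\in\mathcal P}\mathbb E\int|\widehat f_D-f^*|\,m\,dP_X .$$

They satisfy $E_n\le E_n^{\rm hinge}$, which is Zhang's inequality [20].

**Theorem 1.1** *For a nonconstant radial kernel the following hold.*

*i) We have $\inf_{\sigma,\lambda}E_n(\sigma,\lambda)=O(\psi_n)$ for all $d,\beta,q$ if and only if the tail is not doubling or $\kappa$ decays rapidly.*

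*ii) We have $\inf_{\sigma,\lambda}E^{\rm hinge}_n(\sigma,\lambda)=O(\psi_n)$ for all $d,\beta,q$ if and only if the tail is not doubling.*

*Suppose the condition in i) or ii) fails, let $\xi$ be as in (3), and let $d>2\xi+2$. Then there is a $c>0$ such that, for all sufficiently large $\beta$ and $q$, the corresponding infimum is at least $n^c\psi_n$ for infinitely many $n$.*

The parameters may depend on $n,d,\beta,q$, but not on $P$ or $D$. Our lower bounds do not cover data-dependent parameter selection.

## 2 SVM solutions and the minimax rate

Put $C:=1/(2\lambda n)$, so that $f_D$ minimizes $\frac12\|f\|^2+C\sum_i(1-y_if(x_i))_+$. Writing $k$ for the kernel of $H$, the optimality conditions are

$$f_D=\sum_i\alpha_iy_ik(x_i,\cdot),\qquad 0\le\alpha_i\le C,\qquad 
\alpha_i=\begin{cases}C&\text{if }y_if_D(x_i)<1,\\0&\text{if }y_if_D(x_i)>1.\end{cases} \tag{5}$$

If the vector $\alpha$ is not unique, we take the one of least Euclidean norm. From (5), and by comparison with $f=0$, we get

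$$\sum_i\alpha_i=\|f_D\|^2+C\sum_i(1-y_if_D(x_i))_+,\qquad \|f_D\|^2\le2Cn,\qquad \sum_i(1-y_if_D(x_i))_+\le n. \tag{6}$$

Multiplying the kernel and $\lambda$ by the same positive number does not change $f_D$.

The rate (1) is associated with a length $h:=\psi_n^{1/\beta}$ and a noise level $\tau:=\psi_n^{1/(q+1)}/c_0$. For $P\in\mathcal P$ these satisfy

$$h^\beta=\psi_n,\qquad \frac{h^{-d}}{n\tau}=c_0\psi_n,\qquad \tau P_X(m<\tau)\le\psi_n. \tag{7}$$

The following is a standard application of Assouad's lemma, compare [2, 9]. We include it to have the lower bound for exactly our class.

**Proposition 2.1** *There is a $c>0$, depending only on $d,\beta,q,c_0$, such that every classifier based on $n$ samples has expected excess classification risk at least $c\psi_n$ for some $P\in\mathcal P$.*

## 3 Optimal radial kernels

The first sufficient condition concerns the behavior of $\mu$ at infinity.

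**Theorem 3.1** *Fix $d,\beta,q$. Suppose that the tail is not doubling, or that $L(t)=O(t^{-\xi})$ for some $\xi>d$. Then there are $\sigma_n,\lambda_n$ with $E_n^{\rm hinge}(\sigma_n,\lambda_n)=O(\psi_n)$. In the second case they can be taken to be constant multiples of $1/h$ and $1/(n\tau)$.*

No logarithm is lost, because the excess hinge risk is a weighted $L_1$ distance. When we chain in the supremum norm using approximations from below, this one distance controls the variances of all links together.

The second condition concerns the behavior of $\mu$ at zero. Here $\lambda$ is so large that the SVM becomes a weighted majority vote.

**Theorem 3.2** *Fix $d,\beta,q$, and suppose that $\kappa(r)=O(r^{-b})$ for some $b>d+\beta$. Then $E_n(1/h,1)=O(\psi_n)$.*

## 4 Radial kernels with a doubling tail

In high dimensions, a kernel with a doubling tail can come close to the rate $1/n$ only if it is both narrow and strongly regularized.

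**Theorem 4.1** *Assume (3) with $\xi\ge1$, and let $d>2\xi+2$. There is a $\gamma\in(0,1)$, depending only on $k$ and $d$, with the following property. Fix $\beta$, $q$ and $0<\varepsilon\le\gamma/8$, let $n$ be sufficiently large, and put $M:=\lceil n^\varepsilon\rceil$. Then every pair $(\sigma,\lambda)$ with*

$$E_n(\sigma,\lambda)\le n^{\varepsilon-1}/100 \tag{8}$$

*satisfies*

*i) $\kappa(\sigma/(2M))\ge1/(7M)$,*

*ii) $\kappa(2\sigma)\le n^{-\gamma/2}$,*

*iii) $\lambda\ge n^{\gamma-1}/4$,*

*iv) $E_n^{\rm hinge}(\sigma,\lambda)\ge n^{\varepsilon-1}/2$.*

For each $n$ the proof uses three distributions. In all of them $m\ge1/3$, and the distance between the classes is bounded below independently of $n$.

We now apply these results to the two kernels studied in [15]. Recall that the exponent of $\psi_n$ tends to $-1$ as $\beta,q\to\infty$.

**Corollary 4.2** *Let $\kappa_1(r):=e^{-r}$ and $\kappa_2(r):=(1+r^2)^{-b}$ with $b>0$. In ii) and iii), $c>0$ depends only on the kernel and $d$, and the lower bounds hold for all $\beta,q$ and all sufficiently large $n$.*

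*i) For $\kappa_2$, and for every nonconstant infinitely differentiable radial kernel, $\inf_{\sigma,\lambda}E_n^{\rm hinge}=O(\psi_n)$ for all $d,\beta,q$.*

*ii) For $\kappa_1$ we have $\inf_{\sigma,\lambda}E_n=O(\psi_n)$ for all $d,\beta,q$. However, if $d\ge5$, then $\inf_{\sigma,\lambda}E_n^{\rm hinge}\ge n^{c-1}$, and $\inf_\lambda E_n(\sigma,\lambda)\ge n^{c-1}$ for each fixed $\sigma$.*

*iii) For $(\kappa_1+\kappa_2)/2$ and $d\ge5$ we have $\inf_{\sigma,\lambda}E_n\ge n^{c-1}$.*

**Remark 4.3** By ii), for $d\ge5$ and large $\beta,q$, the optimal classification rate of the exponential kernel cannot be obtained by bounding the excess hinge risk, however good the bound on the approximation error function is. We do not claim that the dimension thresholds are sharp. For a tail of order $t^{-\xi}$ with $\xi\geq1$, Theorems 3.1 and 4.1 leave the range $\xi\le d\le2\xi+2$ open.

## 5 Proofs

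The letter $K$ denotes constants that may change from line to line and do not depend on $n$, $P$, $\sigma$ or $\lambda$. For the distributions that we construct, we take $\eta=1/2$ off the support.

**Proof of Proposition 2.1:** Choose $M:=\lceil h^{-d}\rceil$ points in $\{1/2\le\|x\|\le1\}$ with mutual distances at least $c_dh$, where $0<c_d\le1/2$. Give each of them mass $w:=c\psi_n/(M\tau)$ and one of the values $\eta=(1\pm\tau)/2$. Put the remaining mass at the origin, with $\eta=1$.

The $M$ points have total mass $c\psi_n/\tau$, which equals $cc_0(c_0\tau)^q$ if $q<\infty$. They contribute at most $ch^\beta$ to the integral in (4), and only if $t>c_dh$. The origin contributes only if $t>1/2$. So for small $c$ all $2^M$ distributions lie in $\mathcal P$.

Two of them that differ in one sign have squared Hellinger distance at most $2w\tau^2\le2c/n$, by (7). For small $c$, Assouad's lemma [18, Thm. 2.12] gives one distribution for which at least $M/4$ points are misclassified on average. Each costs $w\tau$. ∎

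**Proof of Theorem 3.1:** *Step 1: the parameters.* Let $n\ge2$. If the tail is not doubling, put $\xi:=d+1$ and choose $t_0$ with $L(2t_0)<n^{-2}L(t_0)$. In the second case put $t_0:=\infty$. Choose a finite $T\le t_0$ with $T^\xi L(T)\ge\frac12\sup_{t\le t_0}t^\xi L(t)$, and set
$$\sigma:=1/(Th),\qquad \lambda:=L(T)/(n\tau).$$

Replace $\mu$ by its image under $t\mapsto\sigma t$, and divide both $\mu$ and $\lambda$ by $L(T)$. Now $\lambda=1/(n\tau)$ and $\mu([1/h,\infty))=1$. Let $\mu'$ be the restriction of $\mu$ to $[0,2\sigma t_0)$, and let $\mu'':=\mu-\mu'$. By the choice of $T$ and $t_0$,

$$\mu'([t,\infty))\le2^{\xi+1}(ht)^{-\xi}\quad(t>0),\qquad \mu''([0,\infty))\le n^{-2}. \tag{9}$$

Hence $\mu([1/h,8/h])\ge1/4$. Theorem 6.1 ii) and iii) now give $f_0\in H$ for which $\lambda\|f_0\|^2$ plus the excess hinge risk is at most $K(\lambda h^{-d}+h^\beta)\le K\psi_n$.

*Step 2: the structure of $H$.* Put $s:=(d+\xi)/2>d$, and let $W^s$ be the $L_2$ Sobolev space of order $s$. We claim that every $f\in H$ can be written on $X$ as

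$$f=p+g+e,\qquad \|g\|_{W^s(X)}\le Kh^{-\xi/2}\|f\|,\qquad \|e\|_\infty\le\|f\|/n, \tag{10}$$

where $p$ is a polynomial of degree less than $\lceil s\rceil$.

Using Theorem 6.1 i), split $f$ into parts belonging to $\mu''$ and to the restrictions of $\mu'$ to $[1,\infty)$ and $[0,1)$. The first part is $e$. A dyadic decomposition and (9) give
$$\int_{[1,\infty)}t^{-d}e^{-\|\omega\|^2/4t^2}d\mu'(t)\le Kh^{-\xi}(1+\|\omega\|)^{-2s},\qquad \int_{[0,1)}t^{2\lceil s\rceil}d\mu'(t)\le Kh^{-\xi}.$$
By Theorem 6.1 v), the second part has $W^s$ norm at most $Kh^{-\xi/2}\|f\|$. By Theorem 6.1 iv), the third part has the same bound on $X$ after we subtract its Taylor polynomial at $0$. This proves (10).

*Step 3: symmetrization.* We write $P$ and $P_n$ for true and empirical means. Put $z:=yf^*(x)$, so that $\mathbb E(z|x)=m(x)$. The excess hinge loss of $\widehat f$ is $\ell_f:=z(1-f^*\widehat f)$. Clipping does not increase the hinge loss, so comparing $f_D$ with $f_0$ gives $\mathbb E(P_n\ell_{f_D}+\lambda\|f_D\|^2)\le K\psi_n$.

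Let $u=u_f:=1-f^*\cdot\widehat{p+g}$, which takes values in $[0,2]$. We have $|\ell_f-zu|\le\|f\|/n$ and $3\|f\|/n\le\lambda\|f\|^2+3/n$. Therefore
$$\mathbb E\,P\ell_{f_D}\le K\psi_n+S,\qquad S:=\mathbb E\sup_{f\in H}\big(P(zu)-2P_n(zu)-\lambda\|f\|^2\big).$$
With $w:=2z-m/2$ we have $|w|\le3$ and
$$P(zu)-2P_n(zu)=(P-P_n)(wu)-\tfrac12(P+P_n)(mu).$$
Introducing a ghost sample and independent random signs $\epsilon_i$ yields

$$S\le\frac2n\,\mathbb E\sup_{f\in H}\Big(\sum_i\epsilon_iw_iu_i-\frac12\sum_im_iu_i-\frac{\|f\|^2}{2\tau}\Big), \tag{11}$$

where the index $i$ denotes evaluation at $(x_i,y_i)$.

*Step 4: chaining.* Condition on the sample. Put $\theta:=d/s<1$ and $R(f):=\max\{1,\lceil h^{d/2}\|f\|\rceil\}$. If $R(f)=R$, then $\|g\|_{W^s}\le KRh^{-s}$. By Theorem 6.1 vi), these $g$ have a $2^{-l-1}$-net in the supremum norm whose cardinality has logarithm at most $Kh^{-d}R2^{\theta l}$.

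Fix $g$ in this net, and round the values $\widehat{p+g}(x_i)$ down to multiples of $2^{-l-1}$. The result is determined by the position of $p$ relative to at most $Kn2^l$ half-spaces in a space of fixed dimension. So there are at most $(Kn2^l)^K$ results. We thus obtain a $2^{-l}$-net for the vectors $(u_i)$. Subtracting $2^{-l}$ and taking positive parts gives sets $V_{R,l}\subset\mathbb R^n$ with
$$\log|V_{R,l}|\le K(h^{-d}R+\log n)2^{\theta l},$$
such that each $f$ with $R(f)=R$ has a $u^l\in V_{R,l}$ satisfying $(u_i-2^{1-l})_+\le u^l_i\le u_i$ for all $i$. We may take $V_{R,0}=\{0\}$.

The links $v^l:=u^l-u^{l-1}$, $l\ge1$, sum to $u$ and satisfy $|v_i^l|\le\min\{u_i,2^{2-l}\}$. Summing two geometric series gives

$$\sum_{l\ge1}2^l(v_i^l)^2\le16u_i. \tag{12}$$

Put $a_l:=2^l\tau/144$ and
$$Z_l:=\sup_{R\ge1}\ \max_{v\in V_{R,l}-V_{R,l-1}}\Big(\sum_i\epsilon_iw_iv_i-\frac92a_l\sum_iv_i^2-\frac{R+\log(|V_{R,l}||V_{R,l-1}|)}{a_l}\Big).$$
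Since $\cosh t\le e^{t^2/2}$, we have $\mathbb E e^{a_lZ_l}\le\sum_Re^{-R}\le1$. Thus $Z:=\sum_l(Z_l)_+$ has mean at most $K/\tau$. By (12) and $\theta<1$, every $f\in H$ satisfies
$$\sum_i\epsilon_iw_iu_i\le\frac\tau2\sum_iu_i+\frac K\tau\big(h^{-d}R(f)+\log n\big)+Z.$$

Finally, $\frac12\sum_i(\tau-m_i)u_i\le\tau\,|\{i:m_i<\tau\}|$, and $Kh^{-d}R(f)-\frac12\|f\|^2$ is at most a constant times $h^{-d}$. Inserting these bounds into (11) gives
$$S\le K\Big(\tau P_X(m<\tau)+\frac{h^{-d}+\log n}{n\tau}\Big).$$
Since $\log n\le Kh^{-d}$, the assertion follows from (7). ∎

**Proof of Theorem 3.2:** Write $k_h(x,x'):=\kappa(\|x-x'\|/h)$. For $\lambda=1$, (5) gives $|f_D|\le Cn=1/2$. Hence all $\alpha_i$ equal $C$, and $2f_D=\frac1n\sum_iy_ik_h(x_i,\cdot)$. Put $d\pi:=m\,dP_X$ and
$$A(x):=\int k_h(x,\cdot)\,d\pi,\qquad B(x):=\int_{f^*\ne f^*(x)}k_h(x,\cdot)\,d\pi,\qquad N(x):=\int_{m<\tau}k_h(x,\cdot)\,dP_X.$$
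The variable $2f^*(x)f_D(x)$ has mean $A-2B$ and variance at most $(A/\tau+N)/n$. We apply Chebyshev's inequality when $B\le A/4$ and the trivial bound otherwise. This shows that $x$ is misclassified with probability at most

$$\frac{4B}A+\frac4{n\tau A}+\min\Big\{1,\frac{4N}{nA^2}\Big\}\le\frac1A\Big(4B+\tau N+\frac5{n\tau}\Big). \tag{13}$$

Here we used $\min\{1,t\}\le\sqrt t$ and $2\sqrt{N/n}\le\tau N+1/(n\tau)$.

Partition $\mathbb R^d$ into cubes $Q$ of side $h$. On $Q$ we have $A\ge\kappa(\sqrt d)\pi(Q)$, so $\int\varphi/A\,d\pi\le K\sum_Q\sup_Q\varphi$ for every $\varphi\ge0$. In particular,
$$\int\frac{d\pi}A\le Kh^{-d},\qquad \int_{\|x-x'\|\ge r}\frac{k_h(x,x')}{A(x)}\,d\pi(x)\le K(1+r/h)^{d-b}$$
for all $x'$ and $r\ge0$. Points $x,x'$ in opposite classes satisfy $\|x-x'\|\ge\Delta(x')$. By Tonelli's theorem, the $\pi$-integral of (13) is therefore at most
$$K\Big(\int(1+\Delta/h)^{d-b}\,d\pi+\tau P_X(m<\tau)+\frac{h^{-d}}{n\tau}\Big).$$
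The first term is $O(h^\beta)$ by (4), since $b-d>\beta$. Now use (7). ∎

**Proof of Theorem 4.1:** In this proof $K$ depends only on $k$ and $d$, and "large $n$" is uniform in $(\sigma,\lambda)$. The number $\gamma$ is chosen at the end of Step 3. We assume (8) and write $f:=f_D$.

*Step 1: normalization and test points.* Replace $\mu$ by its image under $t\mapsto\sigma t$. Then multiply $\mu$ and $\lambda$ by the same constant so that $L(1)=1$. Property (3) is unchanged. From now on $k,\kappa,L,C$ refer to this normalization, in which $\kappa(0)\ge1$ may be arbitrarily large. Put $\tilde\kappa:=\kappa-\kappa(2)$, and note that $\tilde\kappa(0)\ge1-e^{-4}$.

Split $k=k_{\rm lo}+k_{\rm hi}$ according to $t<1$ and $t\ge1$. Inserting this into (5) gives $f=f_{\rm lo}+f_{\rm hi}$, where each part has norm at most $\|f\|$ in its own RKHS. Since $\kappa_{\rm hi}(0)=1$, we have $|f_{\rm hi}|\le\|f\|$. The function $s\mapsto\kappa_{\rm hi}(\sqrt s)$ is convex and decreasing, so

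$$0\le\kappa_{\rm hi}(r)-\kappa_{\rm hi}(r')\le(r'^2-r^2)/r^2,\qquad 0<r\le r'. \tag{14}$$

Fix a scaled and translated copy $G$ of $\{0,\dots,d\}^d$ inside $\{1/2\le\|x\|\le1\}$, with checkerboard labels $\chi:G\to\{-1,1\}$. We claim that

$$\chi f\ge0\text{ on }G\quad\Longrightarrow\quad\|f_{\rm lo}\|_{C^d(X)}\le K\|f\|. \tag{15}$$

Indeed, (3) gives $\int_{[0,1)}t^{2d}d\mu\le K$. By Theorem 6.1 iv), $\|f_{\rm lo}-p\|_{C^d(X)}\le K\|f\|$ for a polynomial $p$ of degree less than $d$. Hence $\chi p\ge-K\|f\|$ on $G$. The $d$-th difference of $p$ along each grid line vanishes, and up to sign it is a positive combination of the values of $\chi p$. So $|p|\le K\|f\|$ on $G$. As the values on $G$ determine $p$, (15) follows.

*Step 2: atoms on a line.* Put $\rho:=1/(2M)$. We show that

$$C\le KM^\xi,\qquad \tilde\kappa(\rho)>\frac{\tilde\kappa(0)}{7M}. \tag{16}$$

On a coordinate axis, place atoms of mass $1/n$ at $\pm(1/2+j\rho)$, $j=1,\dots,M$.  Let $\eta=2/3$ on the positive side and $\eta=1/3$ on the negative side. Put the remaining mass at the origin, with $\eta=1$. This distribution is in $\mathcal P$.

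Call one of the $2M$ atoms *misleading* if it is sampled exactly once and receives the label $-f^*$. This has probability at least $1/(3e)>1/9$. The number of misleading atoms on either side has variance $O(M)$ by the Efron–Stein inequality. So for large $n$, with probability at least $1/2$, each side has at least $M/10$ misleading atoms and at most $3M$ samples lie off the origin. We show that if (16) fails, at least $M/10$ atoms are misclassified on this event. Each costs $1/(3n)$, so this contradicts (8).

First suppose that $CL(4M)\ge30$. For $t\ge4M$, the Gaussian Gram matrix of the $2M+1$ sites has off-diagonal row sums at most $2\sum_{j\ge1}e^{-4j^2}<1/2$. The Gram matrix of $k$ therefore has least eigenvalue at least $L(4M)/2$. So some $g\in H$ with $\frac12\|g\|^2\le3M/L(4M)$ equals an empirical majority label at each site. This $g$ minimizes the empirical hinge loss at each site. At a correctly classified misleading atom, the loss of $f$ exceeds that of $g$ by at least $1$. By optimality of $f$, there are at most $3M/(CL(4M))\le M/10$ such atoms, which leaves at least $M/10$ misclassified. Hence $CL(4M)<30$, and (3) gives the first part of (16).

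Next suppose that $\tilde\kappa(\rho)\le\tilde\kappa(0)/(7M)$. Write
$$f=b+\sum_j\alpha_jy_j\tilde\kappa(\|\cdot-x_j\|),\qquad b:=\kappa(2)\sum_j\alpha_jy_j.$$
A correctly classified misleading atom $x_i$ has $y_if(x_i)\le0$, and so $\alpha_i=C$. If $b\ge0$, there is no such atom with $y_i=1$, because the origin contributes nonnegatively and we would have $f(x_i)\ge C\tilde\kappa(0)-3MC\tilde\kappa(\rho)>0$. If $b<0$, the weights at the origin sum to at most $3MC$. Then there is no such atom with $y_i=-1$, because we would have $-f(x_i)\ge C\tilde\kappa(0)-6MC\tilde\kappa(\rho)>0$. In both cases all misleading atoms on one side are misclassified.

This proves (16). Its second part implies $\kappa(\rho)\ge\kappa(0)/(7M)$, which is assertion i).

*Step 3: two sheets.* We show that $C<n^{-\gamma}$. Suppose instead that $C\ge n^{-\gamma}$. Write $A\preceq B$ for $A\le Kn^{K\gamma}B$. By (16), $M$, $C$ and $1/C$ are all $\preceq1$. Put
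$$\zeta:=\frac12-\frac\xi{d-2}>0,\qquad \delta:=n^{\zeta/2-1},\qquad a:=\rho/4,\qquad x_*:=(0,\dots,0,3a).$$
For large $n$ we have $\delta\le a/2$ and $\delta\sqrt n\le1$.

Give each point of $G\cup\{x_*\}$ mass $n^{\zeta/4-1}$, with label $\chi$ on $G$ and label $1$ at $x_*$. Call these points *light*. Spread the remaining mass over the points $x=(u,s\delta)$, where $u$ is uniform on the sphere of radius $a$ in $\mathbb R^{d-1}$ and, independently,
$$(s,y)=(1,1),\ (-1,1),\ (1,-1)\quad\text{with probabilities}\quad\tfrac25,\ \tfrac25,\ \tfrac15 .$$
Thus $\eta=2/3$ on the upper sheet and $\eta=1$ on the lower one. For large $n$ we have $\Delta\ge1/4$ on the support outside $G$. On $G$ the function $\Delta$ is bounded below, and the mass of $G$ tends to zero. So this distribution lies in $\mathcal P$ for large $n$.

Let $\Omega$ be the event that all light points are classified correctly. By (8),

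$$\mathbb P(\Omega^c)\preceq n^{-\zeta/4}. \tag{17}$$

By (15), on $\Omega$ the function $f$ has norm at most $K\|f\|$ in the sum of $W^d(X)$ and the RKHS of $k_{\rm hi}$. This sum is an RKHS whose kernel is bounded by $K$. Apply the variance formula for sums of independent vectors in this Hilbert space. For every measurable $b:X\times\{-1,1\}\to[-1,1]$ we obtain a variable $Z_b\ge0$ such that

$$\Big|\sum_ib(x_i,y_i)f(x_i)-n\int bf\,dP\Big|\le Z_b\|f\|\ \text{ on }\Omega,\qquad \mathbb EZ_b^2\le Kn. \tag{18}$$

We also need two moment bounds. The distance $r$ between two independent copies of $u$ satisfies $\mathbb P(r\le t)\le K(t/a)^{d-2}$. Since $d\ge5$,

$$\mathbb Er^{-2}\le Ka^{-2},\qquad \mathbb Ee^{-T^2r^2}\le K(Ta)^{2-d}\quad(T>0). \tag{19}$$

We will derive incompatible lower and upper bounds on $\mathbb E\sum_i\alpha_i$.

*(a) Noise forces a large total weight.* On the upper sheet let $b=1$ for $y=-1$ and $b=1/2$ for $y=1$. Let $b=0$ elsewhere. Then $\mathbb E(by|x)=0$ and $\mathbb Eb\to2/5$. We use $(1-yf)_+\ge b(1-yf)$ in (6), and apply (18) to $by$. On $\Omega$ this gives
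$$\sum_i\alpha_i\ge\|f\|^2+n^{-\gamma}\Big(\sum_ib(x_i,y_i)-Z_{by}\|f\|\Big)\ge n^{-\gamma}\sum_ib(x_i,y_i)-n^{-2\gamma}Z_{by}^2 .$$
Provided $\gamma$ is so small that the bound in (17) tends to zero, we obtain for large $n$

$$\mathbb E\sum_i\alpha_i\ge n^{1-\gamma}/4. \tag{20}$$

*(b) The weight of a positive sample hardly depends on its sheet.* Let $I_+$ and $I_-$ index the samples on the sheets with labels $1$ and $-1$. Put $S:=\sum_{i\in I_+}\alpha_is_i$. We claim that

$$|\mathbb ES|\preceq n^{1-\zeta/8}. \tag{21}$$

Fix $i$ and work on the event $\{i\in I_+\}$. Let primes refer to the sample in which $x_i$ is moved to the other sheet. This move preserves the law of the sample on that event. Hence

$$\mathbb E\big(\alpha_is_i\mathbf 1_{i\in I_+}\big)=\tfrac12\mathbb E\big((\alpha_i-\alpha_i')s_i\mathbf 1_{i\in I_+}\big). \tag{22}$$

Put $\nu_j:=\alpha_jy_j$ and $z:=\nu-\nu'$, so that $|z_j|\le C$. Let $\Gamma$ and $\Gamma'$ be the two Gram matrices. By (5), $z_j(f(x_j)-f'(x_j'))\le0$ for every $j$. Summing over $j$ gives

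$$z^\top(\Gamma\nu-\Gamma'\nu')\le0. \tag{23}$$

The contribution of $k_{\rm lo}$ to the left side equals
$$\|f_{\rm lo}-f'_{\rm lo}\|_{\rm lo}^2-\nu_i\big(f'_{\rm lo}(x_i')-f'_{\rm lo}(x_i)\big)-\nu_i'\big(f_{\rm lo}(x_i)-f_{\rm lo}(x_i')\big).$$
On $\Omega\cap\Omega'$ this is at least $-KC\delta\sqrt{Cn}$, by (15) and (6).

For $k_{\rm hi}$, put $T:=n^{1/(d-2)+\zeta/(4\xi)}$ and
$$U:=\sum_{j\ne i}e^{-T^2\|x_i-x_j\|^2},\qquad V:=\sum_{j\ne i}|k_{\rm hi}(x_i,x_j)-k_{\rm hi}(x_i',x_j)|.$$
For $t\ge T$, the Gaussian Gram matrix $\Gamma_t$ satisfies $z^\top\Gamma_tz\ge z_i^2-2C^2U$, because its block with indices $j\ne i$ is positive semidefinite. The components with $t<T$ contribute nonnegatively. Moreover, $\Gamma_{\rm hi}$ and $\Gamma'_{\rm hi}$ differ only in the off-diagonal entries of row and column $i$. The contribution of $k_{\rm hi}$ to (23) is therefore
$$z^\top\Gamma_{\rm hi}z+z^\top(\Gamma_{\rm hi}-\Gamma'_{\rm hi})\nu'\ge L(T)(z_i^2-2C^2U)-2C^2V.$$
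Consequently, on $\Omega\cap\Omega'$,

$$z_i^2\preceq U+\frac{V+\delta\sqrt n}{L(T)}. \tag{24}$$

The light points have distance at least $a$ from the sheets, and the move changes the squared distance to any of them by at most $4\delta$. For a sample on the sheets, it changes the squared distance between $r^2$ and $r^2+4\delta^2$. So (14) and (19) give, on the event under consideration,
$$\mathbb EU\le Kn(Ta)^{2-d}\preceq n^{-\zeta/2},\qquad \mathbb EV\preceq n\delta^2+n^{\zeta/4}\delta\le2\delta\sqrt n .$$
By (3), $\delta\sqrt n/L(T)\le K\delta\sqrt n\,T^\xi=Kn^{-\zeta/4}$. Off $\Omega\cap\Omega'$ we use $|z_i|\le C$ and (17). Altogether, (24) yields $\mathbb E(z_i^2\mathbf 1_{i\in I_+})\preceq n^{-\zeta/4}$. Now (21) follows from (22), the Cauchy–Schwarz inequality and summation over $i$.

*(c) The mean of $f$ on the sheets is not large.* Let $\pi_\pm$ be the uniform distributions on the two sheets. Put $\pi:=(\pi_++\pi_-)/2$ and $F:=\max\{0,\int f\,d\pi\}$. By (6), $\sum_{i\in I_-}f(x_i)\le n$. Applying (18) to the indicator of negative labels on the upper sheet gives, on $\Omega$,
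$$\int f\,d\pi_+\le K(1+Z_b\|f\|/n).$$
The functional $\pi_+-\pi_-$ on the RKHS of $k_{\rm hi}$ has squared norm
$$2\,\mathbb E\big(\kappa_{\rm hi}(r)-\kappa_{\rm hi}(\sqrt{r^2+4\delta^2})\big)\le K\delta^2/a^2,$$
by (14) and (19). Together with (15), this shows that $|\int f\,d(\pi_+-\pi_-)|\preceq\delta\sqrt n\le1$ on $\Omega$. Hence

$$\mathbb E(F\mathbf 1_\Omega)\preceq1. \tag{25}$$

*(d) The field at $x_*$.* Let $A_+$, $A_-$ and $A_0$ be the sums of the $\alpha_i$ over $I_+$, $I_-$ and the light samples. Then $\mathbb EA_0\preceq n^{\zeta/4}$.

Put $\bar k:=\int k(x,\cdot)\,d\pi(x)$. By symmetry, $\bar k$ has a constant value $k_0$ on the union of the sheets. This union has squared diameter at most $5a^2<\rho^2$, so $k_0\ge\kappa(\rho)\ge\kappa(0)/(7M)$. By (5),
$$F\ge\int f\,d\pi\ge k_0(A_+-A_-)-\kappa(0)A_0,$$
and therefore

$$A_+-A_-\le7M(F+A_0). \tag{26}$$

The squared distances from $x_*$ to the two sheets are $a^2+(3a\mp\delta)^2$, and both lie between $5a^2$ and $\rho^2$. Hence $k(x_*,(u,s\delta))=\theta k_0+s\omega$ with constants $0<\theta\le1$ and $\omega>0$. By convexity of $t\mapsto\kappa(\sqrt t)$ and by (16),
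$$2\omega\ge12a\delta\cdot\frac{\tilde\kappa(\rho)}4\ge\frac{\delta\,\tilde\kappa(0)}{KM^2}.$$

The function $v:=k(x_*,\cdot)-\theta\bar k$ equals $s\omega$ on the sheets. It takes both signs and has oscillation at most $2\tilde\kappa(0)$ on $X$, so $|v|\le2\tilde\kappa(0)$ there. All samples in $I_-$ have $s_i=1$. On $\Omega$ we thus get
$$0\le f(x_*)=\theta\int f\,d\pi+\sum_i\alpha_iy_iv(x_i)\le F+\omega(S-A_-)+2\tilde\kappa(0)A_0 .$$
Since $\tilde\kappa(0)\ge1-e^{-4}$, it follows that

$$A_--S\preceq(F+A_0)/\delta\quad\text{on }\Omega. \tag{27}$$

Now write
$$\sum_i\alpha_i-2S=A_0+(A_+-A_-)+2(A_--S).$$
On $\Omega$ we bound the right side by (26) and (27), and use (25). Off $\Omega$ we bound it by $3Cn$ and use (17). Its expectation is therefore $\preceq n^{1-\zeta/4}$. With (21) we obtain
$$\mathbb E\sum_i\alpha_i\le Kn^{1-\zeta/8+K\gamma}.$$
Choose $\gamma$ so that $(K+1)\gamma<\zeta/8$ for this $K$ and for the one implicit in (17). For large $n$ this contradicts (20). Hence $C<n^{-\gamma}$.

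*Step 4: one heavy atom.* Give each point of $G$ mass $M/n$ and label $\chi$. Put the remaining mass at the origin, with label $1$. For large $n$ this distribution is in $\mathcal P$. Let $N$ be the number of samples in $G$, and let $A$ be the sum of the weights at the origin. At a point $x\in G$ with $\chi(x)=-1$ we have

$$f(x)\ge A\kappa(2)-CN\kappa(0). \tag{28}$$

Suppose that $\kappa(2)>n^{-\gamma/2}\kappa(0)$. With probability at least $1/2$ we have $N\le2|G|M$. Assume that this holds and that all of $G$ is classified correctly. Then (28) gives $A\le CNn^{\gamma/2}<C(n-N)$ for large $n$. So some weight at the origin is less than $C$, and $f(0)\ge1$ by (5). But (15) and (6) give
$$f(0)^2\le K\|f\|^2\le K(A+CN)\le KMn^{-\gamma/2},$$
which tends to zero. Thus some point of $G$ is misclassified with probability at least $1/2$, contradicting (8). This proves ii).

Since $\kappa(2)\ge e^{-4}\mu([0,1))=e^{-4}(\kappa(0)-1)$, assertion ii) implies $\kappa(0)\le2$ for large $n$. The original regularization parameter equals $1/(2nC\kappa(0))$, which proves iii).

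Finally, (28) gives $\mathbb E\widehat f(x)\ge-2C|G|M\ge-1/2$ for large $n$. So the point $x$ contributes at least $M/(2n)$ to the expected excess hinge risk. This proves iv). ∎

**Proof of Theorem 1.1:** Sufficiency follows from Theorems 3.1 and 3.2. For necessity, assume (3) and let $d>2\xi+2$. For any $\varepsilon>0$ we have $\psi_n\le n^{\varepsilon/2-1}$ once $\beta$ and $q$ are large. It therefore suffices to bound the infimum in question below by $n^{\varepsilon-1}/100$ for infinitely many $n$, with $\varepsilon$ independent of $\beta$ and $q$.

For the hinge risk this holds with $\varepsilon=\gamma/8$ and all large $n$, by $E_n\le E_n^{\rm hinge}$ and Theorem 4.1 iv).

For the classification risk, suppose that $\kappa(r)$ is not $O(r^{-b})$, where $b\ge1$. Put $\varepsilon:=\gamma/(10b)$, and assume that for every large $n$ some pair $(\sigma,\lambda)$ satisfies (8). By Theorem 4.1 ii), $\kappa$ decreases to zero, so it has a decreasing inverse $R:(0,1]\to[0,\infty)$. Put $s:=n^{-\gamma/4}$, so that $s\le1/(7M)$ for large $n$. Theorem 4.1 i) and ii) give
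$$R(s^2)\le2\sigma\le4M\,R(s)\le s^{-5\varepsilon/\gamma}R(s)$$
for large $n$.

Apply this along $n=n_0^{2^j}$, for which $s_j=s_0^{2^j}$. Multiplying the inequalities gives $R(s_j)\le R(s_0)s_j^{-5\varepsilon/\gamma}$. For $s_j\le s\le s_{j-1}$ we have $s_j\ge s^2$, and hence $R(s)\le R(s_0)s^{-1/b}$. This means $\kappa(r)=O(r^{-b})$, a contradiction. ∎

**Proof of Corollary 4.2:** The function $k(\cdot,0)$ is the characteristic function of a scale mixture of normal laws. If it is infinitely differentiable, then $\mu$ has all moments, and Theorem 3.1 gives i).

The mixing densities of $\kappa_1$ and $\kappa_2$ are proportional to $t^{-2}e^{-1/(4t^2)}$ and $t^{2b-1}e^{-t^2}$, see the proofs of [15, Cor. 4.2 and 4.3]. So both $\kappa_1$ and $(\kappa_1+\kappa_2)/2$ have $L(t)\asymp\min\{1,1/t\}$, and (3) holds with $\xi=1$. Assertion ii) now follows from Theorem 3.2, from Theorem 4.1 iv), and from the fact that Theorem 4.1 ii) fails for fixed $\sigma$ and large $n$.

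For the average we have $\kappa(r)\asymp(1+r)^{-2b}$. Theorem 4.1 i) then requires $\sigma\le KM^{1+1/(2b)}$, while ii) requires $\sigma\ge n^{\gamma/(4b)}/K$. For small $\varepsilon$ and large $n$ these are incompatible, which proves iii). ∎

## 6 Appendix

We collect the published results used above. Here $H_\mu$ is the RKHS of the kernel (2) on $\mathbb R^d$ for any finite measure $\mu$, and $H_t$ is that of $e^{-t^2\|x-x'\|^2}$.

**Theorem 6.1**

*i) [1] If $\mu=\mu_1+\mu_2$, then $H_\mu=H_{\mu_1}+H_{\mu_2}$, and $\|f\|_{H_\mu}^2$ is the minimum of $\|f_1\|_{H_{\mu_1}}^2+\|f_2\|_{H_{\mu_2}}^2$ over all decompositions $f=f_1+f_2$.*

*ii) [15, Thm. 4.8] If $0<t_1\le t_2$ and $\mu([t_1,t_2])>0$, then $H_{t_1}\subset H_\mu$ and*
$$\|f\|^2_{H_\mu}\le(t_2/t_1)^d\,\mu([t_1,t_2])^{-1}\|f\|^2_{H_{t_1}}.$$

*iii) [16, Thm. 8.18] For $P\in\mathcal P$ and $t,\lambda>0$ there is an $f\in H_t$ for which $\lambda\|f\|_{H_t}^2$ plus the excess hinge risk is at most $K(\lambda t^d+t^{-\beta})$. Here $K$ depends only on $d,\beta,c_0$.*

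*iv) [16, Cor. 4.36] If $\int t^{2j}d\mu<\infty$, then each $f\in H_\mu$ is $j$ times continuously differentiable. Its derivatives of order $j$ are bounded by $K_{d,j}(\int t^{2j}d\mu)^{1/2}\|f\|_{H_\mu}$.*

*v) [19, Thm. 10.12] If $\mu\neq0$ is supported in $[1,\infty)$ and $\mathcal F$ denotes the Fourier transform, then $\|f\|^2_{H_\mu}=K_d\int|\mathcal Ff|^2/\varphi\,d\omega$, where $\varphi(\omega):=\int t^{-d}e^{-\|\omega\|^2/4t^2}d\mu(t)$.*

*vi) [3] For $s>d/2$ and $\epsilon>0$, the unit ball of $W^s(X)$ has an $\epsilon$-net in the supremum norm with at most $\exp(K_{d,s}\epsilon^{-d/s})$ elements.*
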